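# A SHORT PROOF OF THE CONSISTENCY OF SAMPLED DELETE-d JACKKNIFE VARIANCE ESTIMATORS FOR DIFFERENTIABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shao (1988) proved that the delete-d jackknife variance estimator is consistent when d is a fixed fraction of the sample size n, about $n^\delta$ randomly chosen subsets are used, and the statistical functional is Fréchet differentiable in the sup-norm, or weakly differentiable with uniformly consistent subsample estimates. A short proof is given under the same assumptions. For a linear statistic the estimator is a quadratic form whose coefficients are built from sample proportions, and second moments suffice to find its limit. The proof allows any number m of subsets with $m\to\infty$ and $\log m=o(n)$. The uniform consistency condition is verified for M-estimators with a monotone, integrable score whose mean changes sign at the parameter.

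*Keywords:* Delete-d jackknife; Random subsampling; Quadratic forms; Differentiable functionals.

## 1. Introduction

The delete-d jackknife estimates the asymptotic variance of a statistic from the spread of its values on subsamples of size $n-d$ (Shao and Wu, 1989). When d is proportional to n there are too many subsamples to enumerate, and a random sample of them is used instead (Shao, 1989; Shao and Tu, 1995, Chapter 5). Shao (1988, Theorem 1) proved that the resulting estimator is consistent for Fréchet differentiable functionals, and for weakly differentiable ones whose subsample values are uniformly consistent. The influence function needs only a second moment, and the statistic needs no moments.

Shao's proof, the simplest one of this theorem known to us, rests on three lemmas. Two of them, and most of the work, concern the linear part of the statistic. He recenters the subsample means at the full-sample mean, holds the data fixed, and compares the sampled jackknife with the complete one. The conditional variance in this comparison involves fourth powers of subsample means. These need not be integrable, so a separate expansion and the Marcinkiewicz strong law are used to control them.

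In Section 2 we hold the subsets fixed instead. The linear part is then a quadratic form in independent variables. Its diagonal is handled by a first moment and its off-diagonal part by a second moment, and by symmetry only two coefficients have to be examined. No fourth powers, recentering, truncation or comparison with the complete jackknife are needed. For the nonlinear remainder we follow Shao in using the Dvoretzky–Kiefer–Wolfowitz inequality, with a union bound in place of his lemma based on high moments. The same argument treats differentiable functions of several functionals. Section 3 checks the uniform consistency condition for a class of monotone M-estimators.

Splitting a replication variance estimator into squares and cross products is an old idea. It underlies the balanced half-samples of McCarthy (1966) and the balanced subsampling of Shao and Wu (1989), where the design controls the cross products exactly. Li, Ertefaie and van der Laan (2026, Theorem 2) use the split to prove consistency of the jackknife based on a growing number of disjoint groups, so that $d/n\to0$, under a stability condition on the remainders. O'Connell and Speiser (2026) condition on random splits to compute the variance of cross-validation. Our contribution is to observe that random subsets are close enough to balance for this split to give Shao's theorem in full.

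## 2. The main results

Let $X_1,\ldots,X_n$ be i.i.d. with distribution function F on $\mathbf R$. Let T be a real functional on a convex class $\mathbf F$ of distribution functions that includes F and the point masses, and put $\theta=T(F)$. As usual, T evaluated at an empirical distribution function is assumed to be measurable. Fix $\lambda\in(0,1)$ and set

$$d=\lfloor\lambda n\rfloor,\qquad r=n-d, \tag{2.1}$$

with n large enough that $d\ge1$. Independently of the data, take a simple random sample $s_1,\ldots,s_m$, with or without replacement, from the subsets of $\{1,\ldots,n\}$ of size r. Write $F_v$ for the empirical distribution function of $\{X_i:i\in s_v\}$, and $Y_v=T(F_v)$.

For $x\in\mathbf R^m$ with average $\bar x$, let $S(x)=[m^{-1}\sum_v(x_v-\bar x)^2]^{1/2}$. The sampled delete-d jackknife variance estimator is

$$s_d^2(m)=\frac rd\,S^2(Y). \tag{2.2}$$

Adding a constant to all coordinates leaves S unchanged, and the triangle inequality gives

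$$|S(x+y)-S(x)|^2\le S^2(y)\le \frac1m\sum_{v=1}^m y_v^2 . \tag{2.3}$$

We use Shao's two notions of differentiability, with $\|\cdot\|$ denoting the sup-norm.

**Definition.** Let $\phi$ satisfy $E\phi(X_1)=0$ and $\sigma^2=E\phi^2(X_1)<\infty$, and put $R(G)=T(G)-T(F)-\int\phi\,dG$.

(i) T is *Fréchet differentiable* at F, with influence function $\phi$, if for every $\varepsilon>0$ there is a $\tau>0$ such that $|R(G)|\le\varepsilon\|G-F\|$ for all $G\in\mathbf F$ with $\|G-F\|\le\tau$.

(ii) T is *weakly differentiable* at F if the same holds with G further restricted by $|T(G)-T(F)|\le\tau$.

**Theorem 1.** Assume (2.1), $m\to\infty$ and $\log m=o(n)$. Suppose that either

(i) T is Fréchet differentiable at F, or

(ii) T is weakly differentiable at F and

$$\max_{v\le m}|T(F_v)-T(F)|\to_p0. \tag{2.4}$$

Then $ns_d^2(m)\to_p\sigma^2$.

Theorem 1 of Shao (1988) is the case $m/n^\delta\to1$, for any $\delta>0$. Apart from elementary probability and the weak law of large numbers, we use one outside result, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956). If $\hat F$ is the empirical distribution function of r i.i.d. observations from any F, then

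$$P(\|\hat F-F\|>t)\le2e^{-2rt^2},\qquad t>0. \tag{2.5}$$

The leading constant 2 is due to Massart (1990), but any constant would serve. We begin with linear statistics.

**Lemma 1.** Let $z_1,\ldots,z_n$ be i.i.d. with mean 0 and variance $\sigma^2<\infty$, independent of the subsets, and let $L_v=r^{-1}\sum_{i\in s_v}z_i$. If (2.1) holds and $m\to\infty$, then $(nr/d)S^2(L)\to_p\sigma^2$.

**Proof.** Let $f_{ij}$ be the proportion of $s_1,\ldots,s_m$ that contain both i and j, and let $c_{ij}=f_{ij}-f_{ii}f_{jj}$. Each $f_{ij}$ is a sample proportion, so its variance is at most $1/(4m)$ under either sampling scheme. Also

$$Ef_{11}=Ef_{22}=\frac rn\to1-\lambda,\qquad Ef_{12}=\frac{r(r-1)}{n(n-1)}\to(1-\lambda)^2 .$$

Hence $c_{11}\to\kappa=\lambda(1-\lambda)$ and $c_{12}\to0$ in probability, and also in mean square because $|c_{ij}|\le1$.

Expanding $S^2(L)=m^{-1}\sum_vL_v^2-\bar L^2$ gives $r^2S^2(L)=\sum_{i,j}c_{ij}z_iz_j$, that is,

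$$\frac{r^2}{n}S^2(L)=\frac\kappa n\sum_iz_i^2+\underbrace{\frac1n\sum_i(c_{ii}-\kappa)z_i^2}_{A}+\underbrace{\frac2n\sum_{i<j}c_{ij}z_iz_j}_{B}.$$

The coefficients are independent of the $z_i$, and their law is invariant under permutations of $\{1,\ldots,n\}$. The products $z_iz_j$, $i<j$, are orthogonal and have second moment $\sigma^4$. Therefore

$$E|A|\le\sigma^2E|c_{11}-\kappa|\to0,\qquad EB^2=\frac{2(n-1)}{n}\,\sigma^4Ec_{12}^2\to0 .$$

By the weak law for the $z_i^2$, $(r^2/n)S^2(L)\to_p\kappa\sigma^2$. Now divide by $rd/n^2$, which tends to $\kappa$. □

**Proof of Theorem 1.** Let $D_v=\|F_v-F\|$. Given the subsets, each $F_v$ is based on r i.i.d. observations from F. So (2.5) gives, for every $\tau>0$,

$$P\Big(\max_{v\le m}D_v>\tau\Big)\le2me^{-2r\tau^2}\to0,\qquad ED_v^2\le\int_0^\infty2e^{-2ru}\,du=\frac1r . \tag{2.6}$$

With $z_i=\phi(X_i)$ and $R_v=R(F_v)$ we have $Y_v=\theta+L_v+R_v$. Put $\eta=\max_v|R_v|/D_v$, reading $0/0$ as 0. The Definition and the first part of (2.6), together with (2.4) in case (ii), give $\eta\to_p0$. By (2.3) and the second part of (2.6),

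$$n\,|S(Y)-S(L)|^2\le\frac nm\sum_vR_v^2\le\eta^2\,\frac nm\sum_vD_v^2=o_p(1)\,O_p(1). \tag{2.7}$$

Since $r/d$ is bounded, $n^{1/2}s_d(m)=(nr/d)^{1/2}S(L)+o_p(1)$, which tends to $\sigma$ in probability by Lemma 1. □

The rest of the paper gives consequences of this argument. First let $T=(T_1,\ldots,T_k)'$ be a vector of functionals, let $g:\mathbf R^k\to\mathbf R$, and define $s_d^2(m)$ by (2.2) with $Y_v=g(T(F_v))$. We obtain Theorem 2 of Shao (1988) without its assumption that the gradient of g is continuous.

**Theorem 2.** Assume (2.1), $m\to\infty$ and $\log m=o(n)$. Suppose that each $T_j$ is weakly differentiable at F with influence function $\phi_j$ and satisfies (2.4), and that g is differentiable at $T(F)$ with gradient $\gamma$. Then, with $\phi=(\phi_1,\ldots,\phi_k)'$,

$$ns_d^2(m)\to_pE[\gamma'\phi(X_1)]^2 .$$

**Proof.** Decompose $\Delta_v=T(F_v)-T(F)=L_v+R_v$ coordinatewise as above. By (2.7), $(n/m)\sum_v|R_v|^2=o_p(1)$. Since $E|L_v|^2=E|\phi(X_1)|^2/r$, it follows that $(n/m)\sum_v|\Delta_v|^2=O_p(1)$. Differentiability of g and (2.4) give

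$$Y_v=g(T(F))+\gamma'L_v+(\gamma'R_v+W_v),\qquad\max_v|W_v|/|\Delta_v|\to_p0 .$$

Thus $(n/m)\sum_v(\gamma'R_v+W_v)^2=o_p(1)$. Apply (2.3) and Lemma 1 with $z_i=\gamma'\phi(X_i)$. □

The two conditions on m play separate roles. We used $m\to\infty$ only for the sample proportions in Lemma 1, and $\log m=o(n)$ only for the union bound in (2.6). Like Shao's condition $m/n^\delta\to1$, the latter excludes the complete jackknife, for which $m=\binom nd$.

## 3. Applications to M-estimators

Let $\psi(x,t)$ be a score function, measurable in x, and put $\Psi_G(t)=\int\psi(x,t)\,dG(x)$. Suppose that $T(G)$ is a root of $\Psi_G$ whenever G is an empirical distribution function. For a weakly differentiable T of this kind, the use of Theorem 1 comes down to checking (2.4).

For monotone scores, Proposition 2(i) of Shao (1988) does this assuming continuity in t, a local envelope with a moment of order $a>2$, and $m/n^\delta\to1$ with $\delta<a/2$. Combining (2.6) with the classical sign-change argument of Huber (1964) shows that integrability is enough.

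**Proposition 1.** Assume (2.1) and $\log m=o(n)$. Suppose that $\psi$ is nondecreasing in t and that, for all small $\varepsilon>0$, the functions $\psi(\cdot,\theta\pm\varepsilon)$ are F-integrable and

$$\Psi_F(\theta-\varepsilon)<0<\Psi_F(\theta+\varepsilon). \tag{3.1}$$

Then (2.4) holds. If in addition $m\to\infty$ and T is weakly differentiable at F, then $ns_d^2(m)\to_p\sigma^2$.

**Proof.** Let h be F-integrable and let $h_0=\sum_ja_j1_{(-\infty,x_j]}$ be a finite sum. Then

$$\max_v\Big|\int h\,d(F_v-F)\Big|\le\sum_j|a_j|\,\max_vD_v+\frac1r\sum_{i=1}^n|h-h_0|(X_i)+\int|h-h_0|\,dF .$$

The first term on the right is $o_p(1)$ by (2.6). The other two have total expectation at most $[1+(1-\lambda)^{-1}]\int|h-h_0|\,dF$. This can be made arbitrarily small, because such step functions are dense in $L^1(F)$. Hence the left side is $o_p(1)$.

Take $h=\psi(\cdot,\theta\pm\varepsilon)$. By (3.1), with probability tending to one, $\Psi_{F_v}(\theta-\varepsilon)<0<\Psi_{F_v}(\theta+\varepsilon)$ for all v. On this event, monotonicity places every $T(F_v)$ within $\varepsilon$ of $\theta$. This proves (2.4), and the last assertion follows from Theorem 1(ii). □

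For a score that is nondecreasing in t, (3.1) holds in particular when $\Psi_F(\theta)=0$ and $\Psi_F'(\theta)\ne0$.
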